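\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Avg}{\mathrm{Avg}_\beta}
\newcommand{\Sum}{\mathsf{S}}

\begin{document}

\title{To Bound What a Platform Can Hide in Repeated Routing Games with Observable Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A navigation platform steers traffic with what it knows and its users do not. Daily commuters, however, feel their own travel times and see where others go. We determine how much of the platform's advantage survives such human-in-the-loop learning (HILL) in repeated nonatomic routing games with fixed demand. Suppose that every day each user gets a bounded, unbiased reading of her own travel time and sees the routes of two random users making the same trip. Let $M$ bound travel times, their slopes and the readings. We prove that in every equilibrium of every informational mechanism, the variance of travel times among users making the same trip, summed over all days, is at most $10M^2(1+J)$ in expectation. Here $J$ is the expected number of changes in road conditions. The bound does not otherwise depend on the network, the law of the conditions or the discount factor, and its linear growth in $J$ is tight.

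We then characterize all long-run outcomes in the limit of rare changes. For this we assume finitely many states, strictly increasing costs, and non-myopic users who see link flows and their exact travel times. The outcomes form an explicit polytope. When the state is fixed and known to the platform, each is attained by a single announcement to each class of users. On an acyclic network with one origin and one destination, the supremum of the factor by which a mechanism can beat full disclosure in this limit is the network's Braess ratio. It is $1$ on series-parallel networks and, for affine costs, exactly $4/3$ on all others.
\end{abstract}

\section{Introduction}\label{sec:intro}

Navigation applications have made information an attractive substitute for road tolls. In a one-shot routing game, a platform that tells different drivers different things can bring congestion below its full-disclosure level, even on two parallel roads \cite{das,tava}. Such recommendations can remain effective when road conditions are drawn afresh every day \cite{zhu}. Many road conditions persist, however, and commuters return with memories of their earlier trips.

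Li and Duan \cite{liduan} study this human-in-the-loop learning (HILL) for non-myopic users on parallel paths with Markov costs. They report an unbounded price of anarchy (PoA) under both information sharing and information hiding, and they propose randomized private recommendations as a remedy. One step in their model deserves a theory of its own. Under hiding, they take users to read a path's state from the rise or fall of its flow, so that nobody's information is more than two days old. A similar inference appears in the two-road model of \cite{meigs}. If traffic leaks information this quickly in general, then the leak limits every mechanism that a platform could design.

Existing theory does not tell us whether it does. In the Bayesian routing models of \cite{wuamin,macault}, users are myopic, the state is fixed, and the cost of every used road is broadcast. Convergence rates toward Wardrop equilibrium are known when costs are fixed and users follow prescribed sampling rules or no-regret algorithms \cite{fischer,blum}. In social learning, the option to imitate others leads to agreement in the limit \cite{galekariv,banerjee,rsv,camargo}, but these models have no congestion. Imitation by patient players in a changing two-player contest is studied in \cite{squintani}.

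To understand what rational commuters learn from traffic, we must overcome two difficulties.
\begin{itemize}
\item The first is to \emph{bound the speed of learning without solving for beliefs}. A link flow mixes the choices of users with different histories. Some of them are experimenting, and some have been misled by the platform. Flows therefore need not identify the state. Meanwhile the costs to be learned move, both with the state and with the learning of others.
\item The second is to \emph{cover all informational mechanisms at once}. A platform may personalize its messages, spread them over time, or cut off a disobedient user. We need a description of what these instruments achieve together.
\end{itemize}

Two studies are closest to ours. Wu and Amin \cite{wuamin} prove that publicly informed myopic users converge to a Wardrop equilibrium of a subnetwork. They deduce that on series-parallel networks this limit is no cheaper than the full-information equilibrium, and they leave private information open. Griesbach \emph{et al.} \cite{griesbach} consider one-shot games with affine costs and random offsets. They prove that full disclosure is always the best \emph{public} signal exactly on series-parallel networks. Their conclusion fails for other costs and for private signals. We show that users' experience restores it in the long run.

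Our main contributions are as follows.
\begin{itemize}
\item \emph{A universal bound on travel-time dispersion.} If users sense their own travel times and sample two peers' routes, each change in road conditions adds at most $10M^2$ to our bound on the total expected variance of travel times, where $M$ is the cost scale (Theorem~\ref{thm:main}). This holds for every network, state process, discount factor, mechanism and equilibrium. For non-myopic users, link counts can replace the peers, at the price of a factor that depends on the number of roads and the discount factor.
\item \emph{Consequences for information hiding.} When changes are rare, long-run losses beyond the static PoA come only from nearly empty routes (Proposition~\ref{prop:poa}). In the network of \cite{liduan}, if every path is worth using in every state, hiding tracks the full-information flow with a mean squared error at most proportional to the switching probability (Proposition~\ref{prop:track}).
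\item \emph{The exact long-run power of informational mechanisms.} Take finitely many states, strictly increasing costs, and non-myopic users who see link counts and their exact travel times. We characterize all outcomes as changes become rare, and show that one announcement by an informed platform implements each (Theorem~\ref{thm:char}). On two-terminal acyclic networks, the gain over full disclosure is bounded tightly by the Braess ratio (Theorem~\ref{thm:braess}).
\end{itemize}

Our proof combines three known ideas: the comparison with an imitator \cite{galekariv,banerjee}, the switching rule of Bj\"ornerstedt and Weibull \cite{bw}, and the Beckmann potential \cite{beckmann}. Potentials were used for forward-looking populations in \cite{hofbauer}. The new step is to use the switching rule only as a deviation, and to sum the resulting equilibrium inequalities so that the users' patience cancels.

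Section~\ref{sec:model} presents the model and Section~\ref{sec:disp} the dispersion bound. Section~\ref{sec:poa} draws its consequences for efficiency. Section~\ref{sec:design} characterizes long-run mechanisms, Section~\ref{sec:example} solves an example, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{System Model}\label{sec:model}

We first describe the network, and then what the platform and the users observe. Table~\ref{tab} lists the main notation.

\begin{table}[h]
\caption{Main notation}\label{tab}
\centering
\begin{tabular}{|c|l|}
\hline
$E$, $m$ & Set and number of roads\\ \hline
$r_k$, $\mathcal P_k$ & Mass and route set of class $k$\\ \hline
$\theta_t$, $\mu_t$, $f_t$ & State, route distribution and link flow on day $t$\\ \hline
$\mathcal D(f)$ & Route distributions that produce the link flow $f$\\ \hline
$M$, $\delta_t$ & Cost scale, and size of the change in conditions on day $t$\\ \hline
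$\rho$, $\beta$ & Users' discount factor, and weight used to evaluate outcomes\\ \hline
$V$, $\bar V$ & Dispersion of travel times, and its maximum over $\mathcal D(f)$\\ \hline
\end{tabular}
\end{table}

\subsection{Repeated Routing Game Model}

A unit mass of users travels on each day $t=0,1,\dots$ over a set $E$ of $m$ roads. The users form finitely many classes, for example one per origin-destination pair. Class $k$ has mass $r_k>0$ and a nonempty set $\mathcal P_k$ of routes $P\subseteq E$. Write $\one_P$ for the incidence vector of $P$.

A \emph{route distribution} $\mu=(\mu_k)$ gives each class a probability distribution on its routes. It produces the link flow
\[
f=\sum_k r_k\sum_{P\in\mathcal P_k}\mu_k(P)\one_P .
\]
Let $F$ be the polytope of link flows. The route distributions that produce $f$ are its \emph{decompositions}, and they form a polytope $\mathcal D(f)$.

Road conditions follow an arbitrary exogenous stochastic process $(\theta_t)$. In state $\theta$, road $e$ with flow $z\in[0,1]$ has cost (travel time) $c_e(\theta,z)\ge0$. This cost is nondecreasing and $L_e$-Lipschitz in $z$. Let $c(\theta,f)$ be the vector of road costs, and let $c_P(\theta,f)=\langle c(\theta,f),\one_P\rangle$. We fix $M>0$ such that
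\[
c_P(\theta,f)\le M\quad\text{and}\quad\sum_{e\in P}L_e\le M
\]
for all routes $P$, states $\theta$ and $f\in[0,1]^E$. The social cost is $C(\theta,f)=\langle c(\theta,f),f\rangle$. The change in conditions on day $t\ge1$ is
\[
\delta_t=\max_{P,\;f\in[0,1]^E}|c_P(\theta_t,f)-c_P(\theta_{t-1},f)|\le M .
\]
We say that the state has \emph{switching rate at most $q$} if $\Pr(\theta_t\ne\theta_{t-1})\le q$ for all $t$. The model of \cite{liduan} is the case of one class and $N+1$ parallel paths with costs $\theta_{i,t}+f_{i,t}$.

\subsection{Differential HILL under an Informational Mechanism}

Let $\omega$ collect all aggregate uncertainty, including the path of the state and the platform's population-wide random draws. Route distributions and flows are functions of $\omega$. A single user is negligible, so her choices affect neither $\omega$ nor the flows.

\begin{definition}[Informational mechanism]
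Before each day, every user receives a private signal. An informational mechanism specifies the law of this signal given $\omega$ and the user's own past signals and routes.
\end{definition}

The signal contains the user's own observations and the platform's message. The definition covers hiding, sharing, personalized random recommendations, and the denial of advice to a user who has disobeyed. The platform may learn from its users or may know the state in advance. We require only that it cannot suppress two kinds of observation.

\begin{assumption}[Own experience]\label{as:own}
After taking route $P$ on day $t$, a user sees a number $\tau\in[0,M]$ whose mean, given $\omega$ and her own past, is $c_P(\theta_t,f_t)$.
\end{assumption}

The number $\tau$ may be her exact travel time or a single noisy bit. She need not see the costs of individual roads. In addition, she observes the traffic in one of two ways.
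\begin{itemize}
\item \emph{Route sampling.} After day $t$, a class-$k$ user sees two draws from $\mu_{k,t}$. Given $\omega$, they are independent of each other and of all else she has seen or done. She need not see their travel times.
\item \emph{Link counts.} After day $t$, every user sees $f_t$.
\end{itemize}
With one class on parallel paths, a user who sees link counts can sample routes for herself. Both conditions therefore hold in the model of \cite{liduan}.

\section{Problem Formulation and Analysis of Travel-Time Dispersion}\label{sec:disp}

In this section we define equilibrium and dispersion, state three lemmas, and then give our main bound.

\subsection{Formulation of Equilibrium and Dispersion}

A strategy maps a user's past signals and routes to a route, possibly at random. Differences in behavior within a class are represented by private randomization. Users have a discount factor $\rho\in[0,1)$, and they are non-myopic if $\rho>0$.

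\begin{definition}[Equilibrium]\label{def:eq}
An equilibrium consists of a strategy for each class and random route distributions $\mu_t$, with flows $f_t$, such that for every $t$:
\begin{enumerate}
\item $\mu_{k,t}$ is the law, given $\omega$, of the route $P_t$ of a class-$k$ user;
\item no user can lower $\E\sum_{s\ge t}\rho^{s-t}c_{P_s}(\theta_s,f_s)$ by changing her strategy from day $t$ on.
\end{enumerate}
\end{definition}

\begin{remark}
Our bounds concern every equilibrium, and we do not claim that every mechanism has one. Equilibria do exist, for example, under hiding with finitely many states, one-bit readings, route sampling and $\rho>0$. Strategies in sequence form then make up a compact convex set in the product topology. A user's cost is affine in her own strategy and jointly continuous in hers and the population's, so the Kakutani--Fan--Glicksberg theorem applies.
\end{remark}

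For $\mu\in\mathcal D(f)$, define the \emph{dispersion} and the \emph{maximal dispersion} by
\[
V(\theta,\mu)=\sum_k r_k\operatorname{Var}_{P\sim\mu_k}\big[c_P(\theta,f)\big],
\qquad
\bar V(\theta,f)=\max_{\mu\in\mathcal D(f)}V(\theta,\mu).
\]
These quantities use the true travel times. Thus $V=0$ means that users of the same class really spend the same time, as they would in a Wardrop equilibrium with full information.

\subsection{Analysis of an Imitating User}

The Beckmann potential $\Phi(\theta,f)=\sum_e\int_0^{f_e}c_e(\theta,z)\,dz$ is convex in $f$, with gradient $c(\theta,f)$. We measure the movement of traffic on day $t\ge1$ by
\[
D_t=\Phi(\theta_t,f_{t-1})-\Phi(\theta_t,f_t)-\langle c(\theta_t,f_t),f_{t-1}-f_t\rangle\ge0 .
\]

\begin{lemma}\label{lem:pot}
For every $f\in F$, we have $0\le\Phi(\theta,f)\le M$ and $|\Phi(\theta_t,f)-\Phi(\theta_{t-1},f)|\le\delta_t$. For every route $P$,
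\[
\big(c_P(\theta_t,f_t)-c_P(\theta_{t-1},f_{t-1})\big)^2\le4MD_t+2M\delta_t .
\]
\end{lemma}

The proof is in Appendix~\ref{app:pot}. Now consider a user who abandons her route with probability proportional to its cost and replaces it with a sampled one. If everyone did so, the flow would take a step of the replicator dynamics \cite{bw}. The next lemma bounds the potential after this step, even if the costs are measured on a different day.

\begin{lemma}\label{lem:step}
Let $\sigma\in\mathcal D(f)$. Let $\tilde c_P\in[0,M]$ satisfy $|\tilde c_P-c_P(\theta,f)|\le\Delta$ for all routes $P$. In each class $k$, draw $P,P'$ independently from $\sigma_k$, and choose $P'$ with probability $\tilde c_P/M$ and $P$ otherwise. The resulting flow $g$ satisfies
\[
\Phi(\theta,g)\le\Phi(\theta,f)-\frac{V(\theta,\sigma)-\Delta^2}{2M}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:step}. A user who sees only link counts does not know which routes were driven. She can still sample from a decomposition that exposes every cost difference.

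\begin{lemma}\label{lem:design}
The set $\mathcal D(f)$ and the function $\bar V(\theta,f)$ are continuous in $f\in F$. There is a Borel map $f\mapsto\sigma(f)\in\mathcal D(f)$ such that $\bar V(\theta,f)\le m\,V(\theta,\sigma(f))$ for all $\theta$ and $f$.
\end{lemma}

The proof, in Appendix~\ref{app:design}, adapts the optimal-design argument of Kiefer and Wolfowitz \cite{kw}.

\subsection{A Bound for Every Mechanism and Equilibrium}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:own} hold. Take any informational mechanism, any equilibrium, and any $\beta\in(0,1)$ with $\beta\ge\rho$. Put $\Gamma_\beta=\sum_{t\ge1}\beta^{t-1}\E\delta_t$.
\begin{enumerate}
\item[(a)] Under route sampling,
\[
\sum_{t\ge0}\beta^t\,\E V(\theta_t,\mu_t)\le\frac{10M}{\beta}\,(M+\Gamma_\beta).
\]
\item[(b)] Under link counts, if $\rho>0$,
\[
\sum_{t\ge0}\beta^t\,\E\bar V(\theta_t,f_t)\le\frac{10mM}{\rho}\,(M+\Gamma_\beta).
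\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Equilibrium users need not imitate anyone, but they must do at least as well as an imitator. By convexity, this forces the potential to fall, on average over time, at a rate proportional to the dispersion. The potential lies in $[0,M]$, and only changes in the state replenish it.

Letting $\beta\uparrow1$ in part (a) gives
\[
\sum_{t\ge0}\E V(\theta_t,\mu_t)\le10M^2(1+J),
\]
where $J$ is the expected number of days on which the state changes. For a state that keeps changing, write $\Avg[X_t]=(1-\beta)\sum_{t\ge0}\beta^t\E X_t$. If the switching rate is at most $q$, part (a) gives
\begin{equation}\label{eq:avg}
\Avg\big[V(\theta_t,\mu_t)\big]\le10M^2(1-\beta+q)/\beta .
\end{equation}
In this sense the bounded information age of \cite{liduan} survives on every network. Users may never identify the state, yet each change costs only a constant number of days' worth of dispersion.

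\begin{proposition}\label{prop:sharp}
Theorem~\ref{thm:main} is sharp in the following respects.
\begin{enumerate}
\item[(i)] For every $q\in(0,1/2)$, there is a two-path instance with $M=2$ and switching rate $q$ in which information sharing has an equilibrium with $\E V(\theta_t,\mu_t)\ge3q/32$ for all $t\ge1$.
\item[(ii)] If users lack either own experience or traffic observation, then for any $\rho$ the expected dispersion can stay at a positive constant forever, even with a fixed state.
\item[(iii)] If $\rho=0$, then $\bar V$ can stay at a positive constant forever, even with a fixed state, link counts and exact travel times.
\end{enumerate}
\end{proposition}

The examples are in Appendix~\ref{app:sharp}.

\section{Analytical Comparison with Full Disclosure and Social Optimum via PoA}\label{sec:poa}

Dispersion says nothing about routes that nobody takes. We now show that such routes are the only other source of long-run inefficiency when changes are rare.

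\subsection{PoA Analysis of an Arbitrary Mechanism}

Let $\alpha$ be a static PoA bound in the sense of \cite{correa}. That is, every function $h=c_e(\theta,\cdot)$ satisfies
\begin{equation}\label{eq:alpha}
z\,h(z)\le\alpha\big[y\,h(y)+(z-y)h(z)\big]\qquad\text{for all }y,z\in[0,1].
\end{equation}
For affine costs one may take $\alpha=4/3$.

\begin{proposition}\label{prop:poa}
Assume the hypotheses of Theorem~\ref{thm:main}(a) and a switching rate at most $q$. Let $\mu_t^*$ be any random route distributions, such as the socially optimal ones, with flows $f_t^*$. Fix $\gamma\ge1$. Let $n_t$ be the mass of users whom $\mu_t^*$ sends on routes with $\mu^*_{k,t}(P)>\gamma\mu_{k,t}(P)$. Then
\[
\Avg[C(\theta_t,f_t)]\le\alpha\Big(\Avg[C(\theta_t,f_t^*)]+M\,\Avg[n_t]+M\sqrt{10\gamma(1-\beta+q)/\beta}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:poa}. As $q\to0$ and $\beta\to1$, we can let $\gamma$ grow while the last term vanishes. The term $n_t$ then counts only routes that the optimum uses and the equilibrium leaves nearly empty.

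\subsection{Tracking Analysis of Information Hiding}

In the network of \cite{liduan}, paths are rarely left nearly empty if all of them are always worth using.

\begin{proposition}\label{prop:track}
Consider one class on parallel paths with costs $\theta_i+f_i$, under Assumption~\ref{as:own} and link counts, with switching rate at most $q$. Suppose that in every state the Wardrop flow $f^W(\theta)$ puts at least $\eta>0$ on each path. Then every equilibrium of every mechanism, including hiding, satisfies
\[
\Avg\big[\|f_t-f^W(\theta_t)\|_2^2\big]\le\Big(\frac{20M}{\beta\eta}+\frac{16}{\eta^2}\Big)M(1-\beta+q)
\]
for all $\beta\in(0,1)$ with $\beta\ge\rho$.
\end{proposition}

The proof is in Appendix~\ref{app:track}. The instance of Proposition~\ref{prop:sharp}(i) has $\eta=1/4$, and there the one-day delay gives information sharing a mean squared error of $q(1-q)/2$. In that instance, a silent platform comes within a constant factor of this error in the long run.

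\section{Design and Analysis of the Best Long-Run Informational Mechanism}\label{sec:design}

We now determine what a platform can still achieve. Throughout this section, the state space is finite, road costs are strictly increasing, and $\rho\in(0,1)$ is fixed. Users see at least the link counts and their own exact travel times.

\begin{definition}[Long-run outcome]\label{def:lr}
Fix the network and the cost functions. Take a sequence of state processes, mechanisms and equilibria with switching rates at most $q_n\to0$, and take $\beta_n\to1$. A long-run outcome is a weak limit $\nu$ of the corresponding laws
\[
(1-\beta_n)\sum_{t\ge0}\beta_n^t\operatorname{Law}(\theta_t,f_t).
\]
\end{definition}

Let $\mathcal R_k(f)$ be the set of class-$k$ routes that have positive probability in some decomposition of $f$. We call $f$ \emph{balanced} at $\theta$ if, for each $k$, all routes in $\mathcal R_k(f)$ have the same cost $\lambda_k(\theta,f)$. An average of decompositions uses all these routes, so $f$ is balanced exactly when $\bar V(\theta,f)=0$. Every Wardrop flow is balanced. Let $\mathcal B$ be the set of balanced pairs $(\theta,f)$.

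\begin{lemma}\label{lem:finite}
The set $\mathcal B$ is finite. If the state never changes, then in every equilibrium of every mechanism, $f_t$ converges almost surely to a balanced flow.
\end{lemma}

The proof is in Appendix~\ref{app:finite}. A balanced flow may leave a better route empty. This can last only if no user finds it worthwhile to look for that route.

\begin{definition}[Search-proof law]\label{def:sp}
Let $\nu$ be a law on $\mathcal B$. In the search problem of class $k$, a pair $(\theta,f)$ is drawn from $\nu$ and frozen. A single user is told $f$ and $\lambda_k(\theta,f)$. On each day she picks a route in $\mathcal P_k$, and she pays and sees its cost $c_P(\theta,f)$. The law $\nu$ is search-proof if, for every $k$, no plan has expected discounted cost below $\E_\nu[\lambda_k]/(1-\rho)$.
\end{definition}

This condition is in the spirit of self-confirming equilibrium \cite{fl}. It leads to a simple mechanism.

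\begin{definition}[Single-announcement mechanism]
The platform observes $\theta$ and draws $f$ from $\nu(\cdot\mid\theta)$. It tells each class $k$ the flow $f$ and the travel time $\lambda_k(\theta,f)$. Afterwards, users see only link counts and their own travel times.
\end{definition}

\begin{theorem}\label{thm:char}
Under the assumptions of this section, a law $\nu$ is a long-run outcome if and only if it is a search-proof law on $\mathcal B$. These laws form a polytope.

For each such $\nu$, let the state be drawn once from the marginal of $\nu$. Then the single-announcement mechanism has an equilibrium in which $(\theta_t,f_t)$ has law $\nu$ on every day. The same holds if the state is independently redrawn from that marginal with a fixed probability each day, and the platform makes a new announcement at each redraw.
\end{theorem}

The proof is in Appendix~\ref{app:char}. For a platform that knows the state, personalization, gradual disclosure and punishment thus add no long-run outcome. Given the distribution of the state, the best outcome solves a finite linear program, possibly of exponential size. A crowdsourcing platform is confined to the same polytope, although it may not reach all of it.

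We can now compare the best mechanism with full disclosure, under which everyone is told the current state. Let there be one class, whose routes are all the origin-destination paths of an acyclic network $G$. Assume that every road lies on such a path. For a subnetwork $H$ that contains a route, let $w_H(\theta)$ be its Wardrop cost. Full disclosure costs $w_G(\theta)$.

Let $\mathcal C$ be a family of nonnegative, strictly increasing Lipschitz functions that is closed under adding nonnegative constants. The \emph{Braess ratio} $\mathrm{BR}(G,\mathcal C)$ is the supremum of $w_G/w_H$ over subnetworks $H$ and road costs in $\mathcal C$; see \cite{rough}. The network is \emph{series-parallel} if it can be built from single roads by series and parallel composition.

\begin{theorem}\label{thm:braess}
Under the assumptions of this section, the following hold for such a network $G$.
\begin{enumerate}
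\item[(a)] In every long-run outcome, $f$ is almost surely the Wardrop flow of some subnetwork in the true state $\theta$.
\item[(b)] Over all finite-state instances with costs in $\mathcal C$ and all their long-run outcomes,
\[
\sup\frac{\E_\nu[w_G(\theta)]}{\E_\nu[C(\theta,f)]}=\mathrm{BR}(G,\mathcal C).
\]
\item[(c)] If $G$ is series-parallel, no long-run outcome costs less than full disclosure in any state. Otherwise, the supremum in (b) for affine costs is exactly $4/3$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:braess}. Braess's paradox is already known to make one-shot signaling both useful and computationally hard \cite{bhaskar}. Theorem~\ref{thm:braess} shows that with experienced users it is the only lasting source of gain over full disclosure. On the parallel paths of \cite{liduan}, no such gain exists in any instance. In the limit of rare changes, a mechanism can help there only by bringing empty paths into use.

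\section{A Worked Example}\label{sec:example}

Consider the Wheatstone network with origin $o$ and destination $d$. Roads $ou$ and $vd$ cost $3z$, and roads $ov$ and $ud$ cost $4+z$. The bridge $uv$ costs $\theta+z$, where $\theta=h>3$ with probability $p$ and $\theta=0$ otherwise.

An even split over the two outer routes costs $6$ in both states, and every other balanced flow costs at least $7$. Full disclosure gives the even split when $\theta=h$. When $\theta=0$, it sends everyone over the bridge at cost $7$. Its expected cost is therefore $7-p$.

Let $a$ and $b$ be the probabilities that the even split occurs together with $\theta=0$ and with $\theta=h$, respectively. A user who tries the bridge against this flow pays $3+\theta$. She then either saves $3$ on every day or loses $h-3$ once. The even split is thus search-proof exactly when $3a/(1-\rho)\le b(h-3)$. It is best to take $b=p$, to take $a$ as large as possible, and to disclose the state otherwise. By Theorem~\ref{thm:char}, the least long-run cost over all mechanisms is
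\[
7-p-\min\{1-p,\;p(h-3)(1-\rho)/3\}.
\]
For $p=1/2$, $h=18$ and $\rho=0.9$, this is $6.25$. Full disclosure costs $6.5$, and physically closing the bridge would cost $6$.

\section{Conclusions}\label{sec:concl}

We have bounded the dispersion that any informational mechanism can sustain among users who sense their own travel times and observe the traffic. Under the assumptions of Section~\ref{sec:design}, the bound yields an exact description of long-run outcomes. On two-terminal acyclic networks, a platform's lasting influence is limited to selecting which roads are in use.

Our results assume nonatomic users, fixed demand, and road costs that depend only on the state and the road's own flow. They give little information when conditions change substantially every day. Two questions remain open: how fast the polytope of Theorem~\ref{thm:char} is approached, and which part of it a platform can reach when it must learn the state from its users.

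\appendices

\section{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

For $\mu\in\mathcal D(f)$,
\[
\Phi(\theta,f)=\int_0^1\langle c(\theta,sf),f\rangle\,ds=\int_0^1\sum_{k,P}r_k\mu_k(P)\,c_P(\theta,sf)\,ds .
\]
This is an average of route costs, which gives the first two claims.

If $h$ is nondecreasing and $L$-Lipschitz, then
\[
(h(y)-h(x))^2\le2L\int_x^y(h(z)-h(x))\,dz .
\]
For $y>x$, this follows by integrating $h(z)\ge\max\{h(x),\,h(y)-L(y-z)\}$. The case $y<x$ is symmetric.

Apply the inequality to $h=c_e(\theta_t,\cdot)$ with $x=f_{e,t}$ and $y=f_{e,t-1}$, and call the integral $D_{e,t}$. These integrals are nonnegative and sum to $D_t$. By Cauchy--Schwarz,
\[
|c_P(\theta_t,f_t)-c_P(\theta_t,f_{t-1})|\le\sum_{e\in P}\sqrt{2L_eD_{e,t}}\le\sqrt{2MD_t}.
\]
Changing the state adds at most $\delta_t$. Since $\delta_t\le M$, we have $(\sqrt{2MD_t}+\delta_t)^2\le4MD_t+2M\delta_t$. \qed

\section{Proof of Lemma~\ref{lem:step}}\label{app:step}

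Draw $(k,P)$ with probability $r_k\sigma_k(P)$, and draw $P'$ independently from $\sigma_k$. Let $Z$ and $\tilde Z$ be $c_P(\theta,f)$ and $\tilde c_P$ minus their respective means given $k$. Then $\E Z^2=V(\theta,\sigma)$ and $\E(\tilde Z-Z)^2\le\Delta^2$. The change in flow is
\[
g-f=\frac1M\E\big[\tilde c_P(\one_{P'}-\one_P)\big]=-\frac1M\E[\tilde Z\one_P].
\]
Hence $\langle c(\theta,f),g-f\rangle=-\E[\tilde ZZ]/M$. By Jensen's inequality,
\[
\sum_eL_e(g_e-f_e)^2\le\frac1{M^2}\E\Big[\tilde Z^2\sum_{e\in P}L_e\Big]\le\frac{\E\tilde Z^2}{M}.
\]
The Lipschitz condition now gives
\begin{align*}
\Phi(\theta,g)-\Phi(\theta,f)
&\le\langle c(\theta,f),g-f\rangle+\frac12\sum_eL_e(g_e-f_e)^2\\
&\le\frac{\E\tilde Z^2-2\E[\tilde ZZ]}{2M}
=\frac{\E(\tilde Z-Z)^2-\E Z^2}{2M},
\end{align*}
which proves the lemma. \qed

\section{Proof of Lemma~\ref{lem:design}}\label{app:design}

The polytope $\mathcal D(f)$ is defined by a fixed linear system whose right-hand side is affine in $f$. By Hoffman's bound \cite{hoffman}, it is Lipschitz in $f\in F$ for the Hausdorff distance. Continuity of $\bar V$ follows.

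Fix $f$ and put $K(\mu)=\sum_kr_k\operatorname{Cov}_{P\sim\mu_k}(\one_P)$. For $\mu\in\mathcal D(f)$, we have $V(\theta,\mu)=c(\theta,f)^{\top}K(\mu)\,c(\theta,f)$. The law of total covariance gives
\begin{equation}\label{eq:concave}
K((1-\epsilon)\sigma+\epsilon\mu)\succeq(1-\epsilon)K(\sigma)+\epsilon K(\mu)\qquad(0\le\epsilon\le1).
\end{equation}
Let $Y$ be the span of the ranges of $K(\mu)$ over $\mu\in\mathcal D(f)$. If $Y=\{0\}$, any $\sigma$ will do. Otherwise, restrict all matrices to $Y$. By \eqref{eq:concave}, some average of decompositions has a positive definite matrix.

Let $\sigma$ maximize $\det K$ over $\mathcal D(f)$. For any $\mu\in\mathcal D(f)$, inequality \eqref{eq:concave} shows that $\log\det((1-\epsilon)K(\sigma)+\epsilon K(\mu))$ is largest at $\epsilon=0$. Differentiating there gives
\[
\operatorname{tr}\big(K(\sigma)^{-1}K(\mu)\big)\le\dim Y\le m .
\]
The eigenvalues of this product are nonnegative, so $K(\mu)\preceq mK(\sigma)$.

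Finally, consider all pairs $(f,\sigma)$ such that $\sigma\in\mathcal D(f)$ and $K(\mu)\preceq mK(\sigma)$ for every $\mu\in\mathcal D(f)$. They form a compact set, by continuity of $\mathcal D$. Taking the lexicographically least $\sigma$ for each $f$ gives a Borel map. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\sigma_t=\mu_t$ in part (a), and $\sigma_t=\sigma(f_t)$ in part (b). In both cases, after day $t$ a class-$k$ user has two draws from $\sigma_{k,t}$. Given $\omega$, they are independent of each other and of her past. Abbreviate
\[
c_t=c(\theta_t,f_t),\quad\varphi_t=\E\Phi(\theta_t,f_t),\quad v_t=\E V(\theta_t,\sigma_t),\quad d_t=\E D_t,\quad\bar\delta_t=\E\delta_t .
\]

\emph{Step 1: the equilibrium inequality.} For each class, fix a deviation that starts on day $t$. Let $g_s\in F$ be the flow produced by the laws, given $\omega$, of the deviators' routes on day $s$. This flow is only a bookkeeping device, since each deviator acts alone and faces the costs $c_s$. Weighting the conditions of Definition~\ref{def:eq} by $r_k$ and adding them gives
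\begin{equation}\label{eq:ic}
\sum_{s\ge t}\rho^{s-t}\,\E\langle c_s,f_s-g_s\rangle\le0 .
\end{equation}
We call $\E\langle c_s,f_s-g_s\rangle$ the \emph{gain} on day $s$. By convexity, it is at least $\varphi_s-\E\Phi(\theta_s,g_s)$.

\emph{Step 2: three moves.} Let $t\ge1$.

To \emph{copy} on day $t$, the user takes her first draw from day $t-1$. Then $g_t=f_{t-1}$. By the definition of $D_t$ and Lemma~\ref{lem:pot}, the gain $a_t$ satisfies
\begin{equation}\label{eq:a}
a_t\ge\varphi_t-\varphi_{t-1}+d_t-\bar\delta_t .
\end{equation}

Suppose that she copied on day $t$ and read $\tau$. To \emph{revise} on day $t+1$, she moves to her second draw from day $t-1$ with probability $\tau/M$, and otherwise keeps her route. Given $\omega$, this is the rule of Lemma~\ref{lem:step} at $(\theta_{t-1},\sigma_{t-1})$, with $\tilde c_P=c_P(\theta_t,f_t)$. Lemma~\ref{lem:pot} allows $\Delta^2=4MD_t+2M\delta_t$. Moving the state from $\theta_{t-1}$ to $\theta_{t+1}$ changes the potential by at most $\delta_t+\delta_{t+1}$. Hence the gain $b_{t+1}$ satisfies
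\begin{equation}\label{eq:b}
b_{t+1}\ge\varphi_{t+1}-\varphi_{t-1}+\frac{v_{t-1}}{2M}-2d_t-2\bar\delta_t-\bar\delta_{t+1}.
\end{equation}
Neither $a_t$ nor $b_{t+1}$ depends on what she did before day $t$, or on the platform's messages to her.

The third move is used only in part (a). A user who followed her equilibrium strategy through day $t-1$ holds a route with law $\mu_{k,t-1}$, and a reading $\tau$ of its cost. She can \emph{revise at once} on day $t$, by moving to her first draw from day $t-1$ with probability $\tau/M$. Lemma~\ref{lem:step} applies with $\Delta=0$, so the gain $o_t$ satisfies
\begin{equation}\label{eq:o}
o_t\ge\varphi_t-\varphi_{t-1}+\frac{v_{t-1}}{2M}-\bar\delta_t .
\end{equation}

\emph{Step 3: three deviations.} Put $u_t=a_t+\rho b_{t+1}$. Apply \eqref{eq:ic} first to copying forever, and then to copying and revising on alternate days. For every $t\ge1$, this gives
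\[
A_t:=\sum_{j\ge0}\rho^ja_{t+j}\le0,\qquad U_t:=\sum_{j\ge0}\rho^{2j}u_{t+2j}\le0 .
\]
In part (a), the user may also revise at once and then alternate. This gives
\begin{equation}\label{eq:third}
o_t+\rho U_{t+1}\le0 .
\end{equation}

\emph{Step 4: summing over starting days.} For a bounded sequence, write $\Sum[z_t]=\sum_{t\ge1}\beta^{t-1}z_t$. Put
\[
R=M+\Gamma_\beta,\qquad W=\frac1{2M}\sum_{t\ge0}\beta^tv_t,\qquad\kappa=\frac{\beta^2-\rho^2}{\beta}\in[0,\beta].
\]
Since $a_t=A_t-\rho A_{t+1}$ and $u_t=U_t-\rho^2U_{t+2}$,
\begin{align}
\Sum[a_t]&=A_1+(\beta-\rho)\sum_{t\ge2}\beta^{t-2}A_t\le0,\label{eq:sa}\\
\Sum[u_t]&=U_1+\beta U_2+\kappa\sum_{t\ge3}\beta^{t-2}U_t\le\kappa\,\Sum[U_{t+1}]\le0 .\label{eq:su}
\end{align}
Since $0\le\varphi_t\le M$, we have $\Sum[\varphi_t-\varphi_{t-1}]=(1-\beta)\Sum[\varphi_t]-\varphi_0\ge-M$. Likewise, $\Sum[\varphi_{t+1}-\varphi_t]\ge-M$. From \eqref{eq:a} we get $\Sum[a_t]\ge\Sum[d_t]-R$, so \eqref{eq:sa} gives
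\begin{equation}\label{eq:move}
0\le\Sum[d_t]\le R .
\end{equation}
From \eqref{eq:b} we get $\Sum[b_{t+1}]\ge W-2\Sum[d_t]-2R-\Gamma_\beta/\beta$. Using \eqref{eq:move} and $\rho\le\beta<1$, we obtain
\begin{equation}\label{eq:lower}
\Sum[u_t]\ge\rho W-R+(1-2\rho)\Sum[d_t]-2\rho R-\frac{\rho}{\beta}\Gamma_\beta\ge\rho W-5R .
\end{equation}

\emph{Step 5: conclusion.} For $\rho>0$, inequalities \eqref{eq:su} and \eqref{eq:lower} give $W\le5R/\rho$. With Lemma~\ref{lem:design}, this proves part (b).

For part (a), inequalities \eqref{eq:third} and \eqref{eq:su} give $\rho\,\Sum[u_t]+\kappa\,\Sum[o_t]\le0$. By \eqref{eq:o}, $\Sum[o_t]\ge W-R$. Together with \eqref{eq:lower}, this yields
\[
(\rho^2+\kappa)W\le(5\rho+\kappa)R .
\]
Here $\rho^2+\kappa>0$. Also $\kappa\ge2\rho(\beta-\rho)$, so
\[
5(\rho^2+\kappa)-\beta(5\rho+\kappa)=(5-\beta)\kappa-5\rho(\beta-\rho)\ge0 .
\]
Hence $W\le5R/\beta$, which is part (a). \qed

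\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

(i) Let path $0$ cost $1/2+z$ and path $1$ cost $\theta_t+z$. The state $\theta_t\in\{0,1\}$ starts uniform and flips with probability $q$ each day. The platform broadcasts $\theta_{t-1}$ before day $t$. Let $x_t$ be the mean of $\theta_t$ given the earlier states.

The flow $f_{1,t}=3/4-x_t/2\in[1/4,3/4]$ equalizes expected costs, given anything a user can know. Every strategy is then optimal, so this flow is an equilibrium. The true costs of the paths differ by $\theta_t-x_t$. For $t\ge1$,
\[
\E V(\theta_t,\mu_t)=\E\big[f_{0,t}f_{1,t}(\theta_t-x_t)^2\big]\ge\tfrac3{16}\,q(1-q)\ge\tfrac{3q}{32}.
\]
Freezing the state after a fixed day shows that the total dispersion can be at least $3J/32$, for arbitrarily large finite $J$.

(ii) Take two paths with flow-independent costs. First suppose that users see their own travel times but not the traffic. Path $0$ costs $1$, and path $1$ costs $0$ or $2/(1-\rho)$ with equal probability. If it costs $0$, the platform tells a random half of the users, who take it forever. An uninformed user assigns probability $2/3$ to the high cost. One trip on path $1$ then costs her more in expectation than staying on path $0$ forever. She stays, and $\E V=1/8$ on every day.

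Next suppose that users see the traffic but not their travel times. Let the costs be $(0,1)$ or $(1,0)$ with equal probability. An even split forever is an equilibrium, with $V=1/4$.

(iii) Put parallel roads $a_1,a_2$ in series with parallel roads $b_1,b_2$. Let $\theta=\pm1$ with equal probability. Roads $a_1,b_2$ cost $1+\theta$, and roads $a_2,b_1$ cost $1-\theta$. Let half the users take $a_1b_1$ and half take $a_2b_2$ forever. Both routes cost $2$, so nothing is learned, and all four routes have expected cost $2$. This is an equilibrium for $\rho=0$. The decomposition into $a_1b_2$ and $a_2b_1$ has dispersion $4$. \qed

\section{Proof of Proposition~\ref{prop:poa}}\label{app:poa}

Summing \eqref{eq:alpha} over the roads gives
\[
C(\theta_t,f_t)\le\alpha\big[C(\theta_t,f_t^*)+\langle c_t,f_t-f_t^*\rangle\big].
\]
Let $Z_{k,P}$ be $c_P(\theta_t,f_t)$ minus its mean under $\mu_{k,t}$. Then
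\[
\langle c_t,f_t-f_t^*\rangle=-\sum_{k,P}r_k\mu^*_{k,t}(P)Z_{k,P}.
\]
The terms with $\mu^*_{k,t}(P)>\gamma\mu_{k,t}(P)$ contribute at most $Mn_t$. By Cauchy--Schwarz, the others contribute at most $\sqrt{\gamma V(\theta_t,\mu_t)}$. Take averages, and apply Jensen's inequality and \eqref{eq:avg}. \qed

\section{Proof of Proposition~\ref{prop:track}}\label{app:track}

Every path is used in $f^W=f^W(\theta)$. Hence, for some $\lambda$ depending only on $\theta$, path $i$ costs $\lambda+f_i-f_i^W$ at flow $f$. On $F$, the potential is therefore $\frac12\|f-f^W\|^2$ plus a function of $\theta$.

Let $\Pi$ be the Euclidean projection onto $\{g\in F:g_i\ge\eta\text{ for all }i\}$. This convex set contains every $f^W(\theta)$, so
\[
\Phi(\theta,\Pi f)\le\Phi(\theta,f)-\tfrac12\|f-\Pi f\|^2 .
\]
Consider the deviation that draws its path on each day $t$ from $\Pi f_{t-1}$. Its gain on day $t$ is at least
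\[
\varphi_t-\varphi_{t-1}-\bar\delta_t+\tfrac12\E\|f_{t-1}-\Pi f_{t-1}\|^2 .
\]
The argument for \eqref{eq:sa} and \eqref{eq:move} gives $\sum_{t\ge0}\beta^t\E\|f_t-\Pi f_t\|^2\le2R$.

If all $f_i\ge\eta/2$, then, because $f-f^W$ sums to zero,
\[
V=\min_s\sum_if_i(f_i-f_i^W-s)^2\ge\frac\eta2\|f-f^W\|^2 .
\]
Otherwise $\|f-\Pi f\|^2\ge\eta^2/4$, while $\|f-f^W\|^2\le2$. In both cases,
\[
\|f-f^W\|^2\le\frac{2V}{\eta}+\frac8{\eta^2}\|f-\Pi f\|^2 .
\]
Users can sample routes from the link counts, so Theorem~\ref{thm:main}(a) bounds the sum of the first terms. Finally, $(1-\beta)R\le M(1-\beta+q)$. \qed

\section{Proof of Lemma~\ref{lem:finite}}\label{app:finite}

Let $f$ and $g$ be balanced at $\theta$, with $\mathcal R_k(f)=\mathcal R_k(g)$ for all $k$. Then $\langle c(\theta,f),g-f\rangle=0=\langle c(\theta,g),g-f\rangle$. Subtracting and using strict monotonicity gives $f=g$. There are finitely many route sets and states, so $\mathcal B$ is finite.

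Now let the state be fixed, and let $\beta\uparrow1$ in Theorem~\ref{thm:main}(b) and \eqref{eq:move}. Almost surely, $\bar V(\theta,f_t)\to0$ and $D_t\to0$. By continuity of $\bar V$, every limit point of $(f_t)$ is balanced. The quantity $D_t$ is a continuous function of $(\theta_t,f_{t-1},f_t)$ on a compact set. By strict convexity it vanishes only when $f_{t-1}=f_t$, so $f_t-f_{t-1}\to0$. A bounded sequence with vanishing steps and finitely many limit points converges. \qed

\section{Proof of Theorem~\ref{thm:char}}\label{app:char}

\emph{Long-run outcomes are balanced.} Take a sequence as in Definition~\ref{def:lr}, and drop the index $n$. Let $T$ be an independent random day with $\Pr(T=t)=(1-\beta)\beta^t$, so that the law of $(\theta_T,f_T)$ tends to $\nu$. Eventually $\beta\ge\rho$, and Theorem~\ref{thm:main}(b) gives
\[
\E\bar V(\theta_T,f_T)\le10mM^2(1-\beta+q)/\rho\to0 .
\]
Since $\bar V$ is bounded and continuous, $\nu(\mathcal B)=1$.

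Put $\theta^\circ=\theta_T$, and let $f^\circ$ be the flow nearest to $f_T$ among those balanced at $\theta^\circ$, with ties broken by a fixed rule. Then $f_T-f^\circ\to0$ in probability, and the law of $(\theta^\circ,f^\circ)$ tends to $\nu$. For fixed $j\ge1$, inequality \eqref{eq:move} gives
\[
\E D_{T+j}\le\beta^{1-j}M(1-\beta+q)\to0 .
\]
As in Appendix~\ref{app:finite}, this implies $f_{T+j}-f_{T+j-1}\to0$ in probability. Thus, for each fixed $j\ge0$,
\begin{equation}\label{eq:frozen}
\Pr(\theta_{T+j}=\theta^\circ)\to1\quad\text{and}\quad f_{T+j}-f^\circ\to0\text{ in probability}.
\end{equation}

\emph{Long-run outcomes are search-proof.} Fix a class $k$. We have $\mu_{T+j}\in\mathcal D(f_{T+j})$, and $\mathcal D$ is continuous. By \eqref{eq:frozen}, a user's equilibrium route on day $T+j$ therefore lies in $\mathcal R_k(f^\circ)$ with probability tending to one. Its cost differs from $\lambda_k(\theta^\circ,f^\circ)$ by an amount that tends to zero in probability. Costs are bounded and $\rho$ is fixed, so her expected discounted cost from day $T+1$ on tends to $\E_\nu[\lambda_k]/(1-\rho)$.

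Let $\pi$ be a deterministic plan for the search problem, extended arbitrarily to impossible inputs. For each $t$, define a deviation from day $t+1$ on as follows.
\begin{itemize}
\item The user rounds $f_t$ to the nearest flow that occurs in $\mathcal B$.
\item She rounds each travel time from day $t$ on to the nearest element of the finite set $\{c_P(\theta,f):P\in\mathcal P_k,\ (\theta,f)\in\mathcal B\}$.
\item She runs $\pi$ on the rounded observations, using the rounded flow and travel time of day $t$ as the initial message.
\end{itemize}
Take $t=T$. With probability tending to one, her initial message is $(f^\circ,\lambda_k(\theta^\circ,f^\circ))$. By \eqref{eq:frozen}, for any fixed number of days and with probability tending to one, her rounded observations are exactly those of the search problem at $(\theta^\circ,f^\circ)$. Her expected discounted cost therefore tends to the cost of $\pi$ under $\nu$.

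Definition~\ref{def:eq} holds for each $t$, and hence after averaging over $T$. So $\pi$ costs at least $\E_\nu[\lambda_k]/(1-\rho)$. Randomized plans are mixtures of deterministic ones, so $\nu$ is search-proof.

\emph{Search-proof laws are implementable.} Let $\nu$ be search-proof. After the announcement, let each class-$k$ user draw a route from $\sigma_k(f)$ and keep it. The flow is $f$ on every day, and she pays $\lambda_k$. A deviator faces exactly the search problem, so she cannot gain ex ante. Since $\rho>0$, she cannot gain from any later day on either. Thus $\nu$ is a long-run outcome, with $q_n=0$.

With redraws, time splits into announced epochs whose pairs $(\theta,f)$ are independent with law $\nu$. Observations from earlier epochs serve only as private randomization. Any search plan can be stopped after $\ell$ days in favor of a route in $\mathcal R_k(f)$. Search-proofness therefore gives
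\[
\E\sum_{j<\ell}\rho^j\big(c_{P_j}(\theta,f)-\lambda_k(\theta,f)\big)\ge0\qquad\text{for every }\ell .
\]
The length of an epoch is independent of $(\theta,f)$ and of the user's plan. Averaging over it shows that a deviator gains in no epoch.

\emph{The polytope.} The search problem is a finite discounted Markov decision process. Its state consists of the initial message and the set of pairs in $\mathcal B$ that agree with the user's observations. For every $\nu$, some deterministic stationary policy is optimal. These policies form a finite set that does not depend on $\nu$, and the cost of each is linear in $\nu$. Search-proofness is thus a finite system of linear inequalities. \qed

\section{Proof of Theorem~\ref{thm:braess}}\label{app:braess}

(a) Let $H$ consist of the roads with $f_e>0$. If a route $P$ lies in $H$, then $f-\epsilon\one_P$ is a nonnegative flow for small $\epsilon>0$. It decomposes into routes because $G$ is acyclic. Hence $\mathcal R(f)$ is the set of all routes in $H$, and a balanced flow is the Wardrop flow of its support. Theorem~\ref{thm:char} now gives (a).

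Conversely, the Wardrop flow of any subnetwork $H$ is balanced. Indeed, each of its decompositions has average cost $w_H$, and no route in $H$ costs less.

(b) By (a), almost surely $C(\theta,f)=w_H(\theta)\ge w_G(\theta)/\mathrm{BR}(G,\mathcal C)$ for some $H$. This proves the upper bound.

For the lower bound, fix costs in $\mathcal C$ and a subnetwork $H$ with Wardrop flow $f$. Shrink $H$ to the support of $f$, which leaves $w_H$ unchanged. With probability $1-p$, use the given costs. With probability $p$, add $w_H/(p(1-\rho))$ to the cost of every road outside $H$. Let $\nu$ assign the flow $f$ to both states.

Routes in $H$ cost $w_H$ in both states, so neither they nor the announcement reveal anything. A user's first trip outside $H$ has expected cost at least $w_H/(1-\rho)$, which is the cost of staying in $H$ forever. Hence $\nu$ is search-proof. Its ratio is at least $(1-p)w_G/w_H$. Let $p\to0$, and take the supremum over costs and subnetworks.

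(c) For series-parallel $G$, we have $w_H\ge w_G$ \cite{milchtaich}. We recall the argument. Let $f$ and $g$ be flows, where the value of $f$ is positive and at least that of $g$. Then some route $P$ has $f_e\ge g_e$ and $f_e>0$ on all its roads. This follows by induction. In a series composition, concatenate the two routes. In a parallel composition, pass to a branch where the value of $f$ is positive and at least that of $g$. For the Wardrop flows $f$ of $H$ and $g$ of $G$, we get $w_H=c_P(f)\ge c_P(g)\ge w_G$. Now apply (a).

If $G$ is not series-parallel, it contains a subdivided Wheatstone network \cite[Theorem~3.5]{chen}. That is, some route visits nodes $a,u,v,b$ in this order, and there are two disjoint paths, from $a$ to $v$ and from $u$ to $b$, that meet this route only at their ends. Assign costs as follows:
\begin{itemize}
\item cost $z$ to one road on each of the route's segments $au$ and $vb$;
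\item cost $1$ to one road on each of the two side paths;
\item cost $0$ to the other roads of the route and the side paths, and cost $3$ to all remaining roads.
\end{itemize}
Then $w_G=2$, whereas the two routes that use a side path form a subnetwork with $w_H=3/2$. Add $\epsilon z$ to every cost to make it strictly increasing. Limits of Wardrop flows are Wardrop flows, and the Wardrop cost is unique. So the ratio tends to $4/3$ as $\epsilon\to0$.

For affine costs, the Wardrop cost is at most $4/3$ times the cost of any feasible flow \cite{rt}. Hence the Braess ratio is exactly $4/3$, and (b) completes the proof. \qed

\end{document}
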